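\documentclass[reqno,12pt]{amsart}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Neural Codes without Holes]{Minimal Embedding Dimensions of Neural Codes without Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mulas and Tran showed that a neural code with connected receptive fields can always be realized in dimension three. The fields they construct typically have holes. We ask what happens when every field has to be a piecewise linear ball. If at most three neurons fire together, a code that is realizable by such balls is realizable by them in dimension three. If six may fire together, realizability is undecidable, and the largest minimal embedding dimension outgrows every computable function of the number of neurons. This lower bound also holds for acyclic fields that are all open or all compact.
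\end{abstract}

\maketitle

\section{Introduction}
In the model of Curto, Itskov, Veliz-Cuba and Youngs \cite{ring}, neuron $i\in[n]=\{1,\dots,n\}$ fires when the stimulus lies in its \emph{receptive field} $U_i\subseteq\R^d$. The fields $\cU=(U_1,\dots,U_n)$ \emph{realize} the code
\[
\cC(\cU)=\bigl\{\{i: x\in U_i\} : x\in\R^d\bigr\}\subseteq 2^{[n]}.
\]
All our codes contain $\emptyset$. Mulas and Tran \cite{MT} characterized the codes that are realizable by connected sets, all open or all closed, and proved that these are realizable in $\R^3$. Their fields are networks of tubes, and in general have many handles. Does dimension three still suffice when the fields must have no holes?

Polyhedra in this paper are compact. A \emph{ball} in $\R^d$ is a polyhedron that is piecewise linearly (PL) homeomorphic to a $d$-simplex. It need not be convex. We call $\cC$ a \emph{ball code} if it is realizable by balls in some $\R^d$, and write $d^\ast(\cC)$ for the least such $d$. Our lower bounds apply to a much larger family. Call a realization \emph{acyclic} if its fields are all open with the rational homology of a point, or all compact with the rational \v{C}ech cohomology of a point. This includes all realizations by open contractible sets, and by compact ones. A code is \emph{$s$-sparse} if its codewords have at most $s$ elements.

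As long as holes are forbidden only up to a fixed dimension, the theorem of Mulas and Tran extends by classical arguments. Recall that a nonempty space is \emph{$k$-connected} if its homotopy groups $\pi_0,\dots,\pi_k$ are trivial.

\begin{proposition}[Minimal embedding of $k$-connected codes]\label{prop:k}
Let $k\ge0$. A code that is realizable by $k$-connected polyhedra is realizable by them in $\R^{2k+3}$. For some codes no smaller dimension is possible.
\end{proposition}

Our main results show that forbidding all holes is very different. A \emph{Diophantine system} has finitely many unknowns, at least one, ranging over $\N=\{0,1,\dots\}$. It has finitely many conditions, each of the form
\[
z=1\qquad\text{or}\qquad (z_1+z_2,\;z_1z_2)=(z_3,z_4),
\]
where the unknowns in a condition need not be distinct. Every polynomial equation over $\N$ takes this form once its subterms are given names. The \emph{size} of a system is its number of unknowns and conditions. The \emph{height} of a solution is its largest entry.

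\begin{theorem}[Realizability of ball codes]\label{thm:real}
From a Diophantine system $\cD$ of size $N$ one can compute a $6$-sparse code $\cC$ on $O(N)$ neurons with the following properties.
\begin{itemize}
\item For every $k\geq0$, $\cC$ is realizable by $k$-connected polyhedra in $\R^{2k+3}$.
\item If $\cD$ has no solution, then $\cC$ has no acyclic realization in any dimension.
\item Otherwise, let $h$ be the least height of a solution. Then $\cC$ is a ball code and
\[
h+2\le d^\ast(\cC)\le 2h+6 .
\]
The lower bound holds for the dimension of every acyclic realization.
\end{itemize}
In particular, it is undecidable whether a $6$-sparse code is a ball code, and also whether it has an acyclic realization.
\end{theorem}

\begin{theorem}[Minimal embedding of ball codes]\label{thm:dim}\leavevmode
\begin{itemize}
\item Every $3$-sparse ball code has $d^\ast(\cC)\le3$.
\item Let $F:\N\to\N$ be computable. For all sufficiently large $n$, some $6$-sparse ball code $\cC$ on $n$ neurons has no acyclic realization in dimension $F(n)$ or less. In particular, $d^\ast(\cC)>F(n)$.
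\end{itemize}
\end{theorem}

The closest earlier work concerns \emph{good-cover codes}, for which every nonempty intersection of fields must be contractible as well. Chen, Frick and Shiu \cite{CFS} characterized these by a local condition and showed that recognizing them is undecidable. Tancer and Tonkonog \cite{TT} had proved undecidability for nerves of good covers in fixed dimension at least five. Both results go back to undecidable properties of the fundamental group, whereas Theorem~\ref{thm:real} already holds at the level of rational homology. The main difference is in the dimension: the realizations in \cite{CFS} are built inside a simplicial complex on $n$ vertices. For open convex fields, Jeffs \cite{Jeffs} found codes that need a dimension exponential in $n$. We do not claim that our codes are convex. We know of no earlier study of the embedding dimension when the fields are balls and their intersections are arbitrary.

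The proof exploits these intersections. A code can force their Poincar\'e polynomials to satisfy any prescribed system of linear equations over $\N[t]$, and the ambient dimension bounds the degrees of these polynomials. Narendran \cite{Narendran} proved that solvability of such systems is undecidable. The idea of encoding arithmetic in exponents, through divisibility by powers of $t-1$, comes from that line of work, and we follow the form it takes in Dong \cite{Dong}. We include a proof because we must control degrees and exclude infinite Betti numbers.

For modelling, the message of \cite{MT} is that connected fields never call for more than three stimulus dimensions. Theorem~\ref{thm:dim} shows that no computable rule of this kind is available for fields without holes, even when firing is sparse. It leaves a concrete problem open: is $d^\ast$ bounded, or at least bounded by a computable function of $n$, on $4$-sparse or $5$-sparse ball codes?

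\section{Proof of the main results}

The \emph{atom} of a nonempty codeword $\sigma$ is
\[
A_\sigma=\bigcap_{i\in\sigma}U_i\setminus\bigcup_{j\notin\sigma}U_j .
\]
The code records which atoms are nonempty. Hence an inclusion or disjointness relation between fields that holds in one realization holds in all of them.

A polyhedron of dimension $m$ embeds in $\R^{2m+1}$, so we may construct fields as subpolyhedra of an abstract polyhedron. The first lemma turns such fields into balls. We use two standard facts \cite{RS}. A regular neighborhood in $\R^d$ of a collapsible polyhedron, such as a tree or a ball, is a ball. By the $h$-cobordism theorem, a compact contractible PL manifold of dimension at least $6$ with simply connected boundary is a PL ball.

\begin{lemma}\label{lem:thick}
Let $X_1,\dots,X_n\subset\R^d$ be polyhedra. Suppose that they are all collapsible, or that $d\ge6$ and they are all contractible of dimension at most $d-3$. Then their code is realizable by balls in $\R^d$.
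\end{lemma}
\begin{proof}
Triangulate $\R^d$ so that the $X_i$ are subcomplexes. The codewords are the sets $\sigma(\Delta)=\{i:\Delta\subseteq X_i\}$, where $\Delta$ is a simplex. Let $D(\Delta)$ be the closed star of the barycenter of $\Delta$ in the second barycentric subdivision. Then
\[
U_i=\bigcup_{\Delta\subseteq X_i}D(\Delta)
\]
is a regular neighborhood of $X_i$. For any point $x$, the simplices $\Delta$ with $x\in D(\Delta)$ form a nonempty chain. If $\Delta_0$ is the smallest, then $x$ has codeword $\sigma(\Delta_0)$. The barycenter of $\Delta$ lies only in $D(\Delta)$, so every $\sigma(\Delta)$ occurs. Thus the code is unchanged.

In the collapsible case we are done. In the other case $U_i$ is contractible. Its boundary is homotopy equivalent to $U_i\setminus X_i$, which is simply connected by general position. So $U_i$ is a ball.
\end{proof}

\subsection{Proof of Proposition \ref{prop:k}}
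Triangulate the union of the fields so that each field is a subcomplex and each atom contains a vertex. Passing to the $(k+1)$-skeleton preserves the code and keeps the fields $k$-connected. This skeleton embeds in $\R^{2k+3}$.

For sharpness we use an argument familiar from topological Helly theorems \cite{MatHelly}. Let $K$ be the $(k+1)$-skeleton of the $(2k+4)$-simplex. Take one neuron for each nonempty face of $K$, with that face as its field. In any other realization $(U_\Delta)$ of this code, nested faces have nested fields and disjoint faces have disjoint fields. If the $U_\Delta\subseteq\R^d$ are $k$-connected, induction over skeleta gives a continuous map $K\to\R^d$ that sends each face $\Delta$ into $U_\Delta$. By the van Kampen--Flores theorem \cite{MatBU}, under every continuous map $K\to\R^{2k+2}$ some two disjoint faces have intersecting images. Hence $d\geq 2k+3$.
\qed

\subsection{Proof of Theorem \ref{thm:real}}
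We first translate $\cD$ into linear equations between polynomials, and then translate these into a code. Proposition~\ref{prop:lower} extracts a solution from a realization, and Proposition~\ref{prop:upper} builds a realization from a solution.

\begin{definition}
A \emph{normal system} is a finite system of equations with the following properties.
\begin{itemize}
\item[(N1)] Each equation is a \emph{unit} $x=1$, a \emph{shift} $v=tu$, or a \emph{sum equation} $x_1+\dots+x_i=y_1+\dots+y_j$ with $i,j\geq1$.
\item[(N2)] Each unknown occurs either in two or three sum equations and nowhere else, or in exactly one sum equation and exactly one other equation. Unknowns of the first kind are called \emph{plain}.
\item[(N3)] The bipartite multigraph of unknowns and equations, with an edge for each occurrence, has no cycle of length at most $6$.
\end{itemize}
A \emph{solution} takes values in $\N[t]$. A \emph{formal solution} takes values in the power series $\N[[t]]$. A \emph{weak solution} takes values in the polynomials with coefficients in $\N\cup\{\infty\}$. The \emph{degree} of a solution or weak solution is the largest degree of an unknown.
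\end{definition}

\begin{lemma}\label{lem:dioph}
From a Diophantine system $\cD$ of size $N$ one can compute a normal system $E$ with $O(N)$ equations such that:
\begin{itemize}
\item[(a)] if $E$ has a weak solution of degree at most $m$, then $\cD$ has a solution of height at most $m$;
\item[(b)] if $\cD$ has a solution of height $h$, then $E$ has a solution of degree at most $h+1$;
\item[(c)] $E$ has a formal solution.
\end{itemize}
\end{lemma}
\begin{proof}
We ignore (N1)--(N3) at first. For each unknown $z$ of $\cD$, take unknowns $w_z,y_z$ and the equation
\begin{equation}\label{eq:mono}
w_z+y_z=1+ty_z .
\end{equation}
For each condition $z=1$, take the equation $w_z=t$. For each condition $(z_1+z_2,z_1z_2)=(z_3,z_4)$, take new unknowns $r,r',\rho,\rho'$ and the equations
\begin{gather}
w_{z_3}+w_{z_4}+t-w_{z_1}-w_{z_2}-tw_{z_4}=(1-t)^3(r-r'),\label{eq:div}\\
r+\rho=9+9tr,\qquad r'+\rho'=9+9tr'.\label{eq:fin}
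\end{gather}
Equation \eqref{eq:div} is to be expanded, with each negative term moved to the other side.

Suppose $w_z=t^z$ for some natural numbers $z$. Then the left side of \eqref{eq:div} is
\[
P=t^{z_3}-t^{z_1+z_2}+(t^{z_1}-1)(t^{z_2}-1)-(t-1)(t^{z_4}-1).
\]
It is divisible by $(1-t)^2$ exactly when $z_3=z_1+z_2$. In that case the quotient has value $z_1z_2-z_4$ at $t=1$. So $(1-t)^3$ divides $P$ if and only if the condition holds.

Consider a weak solution. By \eqref{eq:mono}, the coefficients of $y_z$ are at most $1$ and nonincreasing, and they are eventually zero. Hence $y_z=1+\dots+t^{z-1}$ and $w_z=t^z$ for some $z\in\N$. By \eqref{eq:fin} and induction on the degree, all coefficients of $r$ and $r'$ are finite. So \eqref{eq:div} holds in $\mathbb{Z}[t]$, and the exponents $z$ solve $\cD$. This proves (a).

For (b), start from a solution of $\cD$ and define $w_z,y_z$ as above. Write $Q=P/(1-t)^3=\sum_jQ_jt^j$. This is a polynomial with $Q_j=0$ for $j>h-2$. Since $P$ is a sum of three monomials minus three monomials,
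\[
|Q_j|\le3\binom{j+2}{2}\le3^{j+1}.
\]
Put $r'=2\sum_{0\le j\le h-2}3^{j+1}t^j$ and $r=r'+Q$. For $0\le j\le h-2$, the $j$-th coefficients of $r$ and $r'$ lie between $3^{j+1}$ and $3^{j+2}$. So \eqref{eq:fin} defines $\rho,\rho'\in\N[t]$. Every term of every equation has degree at most $h+1$. For (c), set all $z=1$, expand $Q$ as a power series, and let the sum defining $r'$ run over all $j\geq0$.

It remains to normalize the system. Write each side as a sum of terms $t^j$ and $t^jx$, with repetitions, and name these terms using units and chains of shifts. This gives (N1). Call the resulting equations \emph{old}. Replace each unknown by as many copies as it has occurrences, but at least four, and equate consecutive copies around a cycle. Assign a different copy to each occurrence. Finally, wherever a copy $x$ occurs in an old equation, replace it by a new unknown $x'$ and add the equation $x=x'$.

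Now (N2) holds. The cycles of copies have length at least $8$ in the incidence graph. Any other cycle passes through an old equation, so it contains two paths of length $3$ that end at different copies. This gives (N3). Solutions of each kind correspond under these steps, and every new unknown equals a term $t^j$ or $t^jx$ that divides an original term. So (a)--(c) persist. The number of equations is $O(N)$.
\end{proof}

\begin{definition}[The code of a normal system]\label{def:code}
Let $E$ be a normal system. Each sum equation contributes two neurons, one for each of its sides. We write $\bar\ell$ for the side opposite to $\ell$. Each unit contributes three neurons $p,p',q$ of its own, and each shift contributes two neurons $p,q$ of its own.

For an unknown $x$, let $a(x)$ be the set of sides of sum equations on which it occurs, and let $b(x)=\{\ell,\bar\ell:\ell\in a(x)\}$. The code $\cC_E$ consists of $\emptyset$ and the following codewords.
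\begin{itemize}
\item For each sum equation, the pair $\{\ell,\bar\ell\}$ of its sides.
\item For each plain unknown $x$, the sets $\sigma_x=a(x)$ and $b(x)$.
\item For each unit $x=1$, the sets
\[
\sigma_x=a(x)\cup\{q\},\qquad b(x)\cup\{p,q\},\qquad b(x)\cup\{p',q\}.
\]
\item For each shift $v=tu$, the sets
\begin{gather*}
\sigma_v=a(v)\cup\{q\},\qquad \sigma_u=a(u)\cup b(v)\cup\{q\},\\
b(v)\cup\{p,q\},\qquad b(u)\cup b(v)\cup\{p,q\}.
\end{gather*}
\end{itemize}
\end{definition}

By (N2), the code $\cC_E$ is $6$-sparse. We use (N3) only through the next lemma.

\begin{lemma}\label{lem:sides}
No sum equation contains an unknown twice, or both unknowns of a shift. The codewords that contain a side $\ell$ but not $\bar\ell$ are the $\sigma_x$ with $x$ on $\ell$. These are pairwise incomparable under inclusion.
\end{lemma}
\begin{proof}
The first claim holds because there are no cycles of length $2$ or $4$. The second then follows from the list of codewords.

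Let $x\neq y$ lie on $\ell$, and suppose $\sigma_x\subseteq\sigma_y$. If $x$ is not plain, then its neuron $q$ belongs to $\sigma_y$. So $x$ and $y$ are the two unknowns of a shift, which we have excluded. If $x$ is plain, then $\sigma_x$ contains a side of a second sum equation. Since this side belongs to $\sigma_y$, that equation contains $y$, or an unknown that shares a shift with $y$. This gives a cycle of length $4$ or $6$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\cC_E$ has an acyclic realization in $\R^d$, then $E$ has a weak solution of degree at most $d-2$.
\end{proposition}
\begin{proof}
Let $H_j$ denote rational singular homology if the fields are open, and rational \v{C}ech cohomology in degree $j$ if they are compact. Let $V'\subseteq V$ be sets obtained from the fields by finite unions and intersections. By excision, the series
\[
\beta(V\setminus V')=\sum_j\dim H_j(V,V')\,t^j
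\]
depends only on the set $V\setminus V'$. Its coefficients lie in $\N\cup\{\infty\}$. Every atom is a difference of this kind. For $V\neq\emptyset$, put $\tilde\beta(V)=\sum_j\dim\tilde H_j(V)\,t^j$. The following standard facts hold in both theories \cite[Chapters 4 and 6]{Spanier}.
\begin{itemize}
\item[(H1)] $\beta$ is additive over finite partitions into relatively clopen pieces.
\item[(H2)] If $V'$ is acyclic, then $\beta(V\setminus V')=\tilde\beta(V)$. If $V$ is acyclic and $V'\ne\emptyset$, then $\beta(V\setminus V')=t\tilde\beta(V')$.
\item[(H3)] $\tilde\beta(V)$ has degree at most $d-1$.
\end{itemize}
The first follows from the Mayer--Vietoris sequence and the second from the exact sequence of a pair. The third holds for all open and all compact subsets of $\R^d$.

Let $\ell$ be a side. By Lemma~\ref{lem:sides}, $U_\ell\setminus U_{\bar\ell}$ is the disjoint union of the atoms $A_{\sigma_x}$ with $x$ on $\ell$. By incomparability,
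\[
A_{\sigma_x}=(U_\ell\setminus U_{\bar\ell})\cap\bigcap_{i\in\sigma_x}U_i .
\]
So these finitely many pieces are all relatively open or all relatively closed, and hence they are clopen. Since $\{\ell,\bar\ell\}$ is a codeword, $U_\ell\cap U_{\bar\ell}$ is nonempty. By (H1) and (H2),
\begin{equation}\label{eq:side}
\sum_{x\text{ on }\ell}\beta(A_{\sigma_x})
=t\,\tilde\beta(U_\ell\cap U_{\bar\ell})
=\tilde\beta(U_\ell\cup U_{\bar\ell}).
\end{equation}
Every unknown lies on some side. So each $\beta(A_{\sigma_x})$ has no constant term, and by (H3) it has degree at most $d-1$. Give $x$ the value $\beta(A_{\sigma_x})/t$. The right side of \eqref{eq:side} is symmetric in $\ell$ and $\bar\ell$, so the sum equations hold.

For a unit $x=1$, the fields $U_p$ and $U_{p'}$ are disjoint subsets of $U_q$, and $A_{\sigma_x}=U_q\setminus(U_p\cup U_{p'})$. By (H2), $x=\tilde\beta(U_p\cup U_{p'})=1$.

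For a shift $v=tu$, write $b(v)=\{\ell,\bar\ell\}$ and put $W=U_q\cap U_\ell\cap U_{\bar\ell}$. The four codewords that contain $q$ show that
\[
U_p\subseteq W\subseteq U_q,\qquad W\setminus U_p=A_{\sigma_u},\qquad U_q\setminus W=A_{\sigma_v}.
\]
By (H2), $tu=\tilde\beta(W)$ and $tv=t\tilde\beta(W)$. Thus $v=tu$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $E$ has a solution of degree at most $m$, where $m\geq1$, then $\cC_E$ is realizable by contractible polyhedra of dimension at most $m+1$. If $E$ has a formal solution, then $\cC_E$ is realizable by $k$-connected polyhedra for every $k$.
\end{proposition}
\begin{proof}
For $x=\sum_jx_jt^j\in\N[t]$, let $S(x)$ be the wedge that has $x_j$ spheres of dimension $j$ for each $j$. Thus $S(0)$ is a point and $S(1)$ is a pair of points. Moreover $S(x+y)=S(x)\vee S(y)$, and the suspension of $S(x)$ is homotopy equivalent to $S(tx)$.

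Fix a solution. To each unknown $x$ we attach a nonempty polyhedron $B_x$, a cone $CB_x$ over it, and a PL homotopy equivalence $g_x:B_x\to S(x)$. Unless $x$ is the left side of a shift, $B_x$ is a new copy of $S(x)$ and $g_x$ is the identity. For a shift $v=tu$, take a second cone $C'B_u$ over $B_u$. Let
\[
B_v=CB_u\cup C'B_u
\]
be the resulting suspension, and choose any $g_v$.

For a sum equation $e$, let $S_e$ be the wedge of spheres given by the common value of its sides. For each side $\ell$, identify $S_e$ with $\bigvee_{x\text{ on }\ell}S(x)$. By Lemma~\ref{lem:sides}, the cones $CB_x$ with $x$ in $e$ are disjoint. The maps $g_x$ combine to a map
\[
\bigsqcup_{x\text{ in }e}B_x\longrightarrow S_e .
\]
Attach its simplicial mapping cylinder $M_e$ along the $B_x$ \cite[Section 2.C]{Hatcher}. Doing this for every $e$ gives a polyhedron of dimension at most $m+1$. Define the fields as follows.
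\begin{itemize}
\item For a side $\ell$ of $e$, let $X_\ell=M_e\cup\bigcup_{x\text{ on }\ell}CB_x$.
\item For a unit $x=1$, let $X_q=CB_x$, and let $X_p$ and $X_{p'}$ be the two points of $B_x$.
\item For a shift $v=tu$, let $X_q=CB_v$ and $X_p=C'B_u$.
\end{itemize}
The fields in the last two items are cones or points. Since $M_e$ deformation retracts onto $S_e$, the field $X_\ell$ is homotopy equivalent to the wedge of the mapping cones of the $g_x$ with $x$ on $\ell$. These mapping cones are contractible.

We check the code. The points of $M_e$ outside the $B_x$ have codeword $\{\ell,\bar\ell\}$. For every unknown $x$, the points of $CB_x\setminus B_x$ have codeword $\sigma_x$. If $x$ is plain, the points of $B_x$ have codeword $b(x)$. For a unit, the two points of $B_x$ have codewords $b(x)\cup\{p,q\}$ and $b(x)\cup\{p',q\}$. For a shift, the points of $C'B_u\setminus B_u$ have codeword $b(v)\cup\{p,q\}$, and those of $B_u$ have codeword $b(u)\cup b(v)\cup\{p,q\}$. These sets are nonempty and cover the polyhedron, so the code is $\cC_E$.

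Now take a formal solution and delete all terms of degree greater than $k$. The units and sum equations still hold, while each shift becomes $tu=v+ct^{k+1}$ for some $c\in\N$. Repeat the construction, with $g_v$ a PL map homotopic to the composite
\[
B_v\simeq S(v)\vee S(ct^{k+1})\longrightarrow S(v)
\]
that collapses the second summand. Its mapping cone is homotopy equivalent to a wedge of $(k+2)$-spheres. So all fields are $k$-connected, and the code is again $\cC_E$.
\end{proof}

To finish the proof of Theorem~\ref{thm:real}, take $E$ from Lemma~\ref{lem:dioph} and let $\cC=\cC_E$. The first item follows from Lemma~\ref{lem:dioph}(c) and Propositions~\ref{prop:upper} and~\ref{prop:k}.

By Proposition~\ref{prop:lower} and Lemma~\ref{lem:dioph}(a), an acyclic realization in $\R^d$ yields a solution of $\cD$ of height at most $d-2$. This gives the second item and the lower bound in the third.

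By Lemma~\ref{lem:dioph}(b) and Proposition~\ref{prop:upper}, a solution of height $h$ yields contractible fields in a polyhedron of dimension at most $h+2$. Embed it in $\R^{2h+6}$ and apply Lemma~\ref{lem:thick} to get the upper bound.

The last assertion follows because solvability of polynomial equations over $\N$ is undecidable \cite{Matiyasevich}.
\qed

\subsection{Proof of Theorem \ref{thm:dim}}
The two items are Propositions~\ref{prop:three} and~\ref{prop:six}. For the first we need only that the fields have no one-dimensional holes. Its proof uses the graph of a realization from \cite{MT}.

\begin{proposition}\label{prop:three}
Let $\cC$ be a $3$-sparse code realized by nonempty connected polyhedra $X_i$ with $H_1(X_i;\Q)=0$. Then $\cC$ is realizable by balls in $\R^3$.
\end{proposition}
\begin{proof}
Define a finite bipartite graph $G$. It has a vertex, labelled $\sigma$, for each component of each atom $A_\sigma$ with $|\sigma|\in\{2,3\}$. A component with a two-element label $\sigma$ is joined to a component with a three-element label $\tau$ if the closure of the first meets the second. In that case $\sigma\subset\tau$, because the fields are closed, and we label the edge $\sigma$. Let $G_i$ be the subgraph of vertices and edges whose labels contain $i$. Call neuron $i$ \emph{free} if $\{i\}\in\cC$.

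We claim that $G_i$ is a tree if $i$ is not free. The components that form its vertices partition $X_i$. Those with three-element labels are compact, since $\cC$ is $3$-sparse. Those with two-element labels are open in $X_i$, since
\[
A_{\{i,j\}}=X_i\setminus\bigcup_{l\neq i,j}X_l .
\]
Let $O$ be the union of the latter. Let $O'$ be a union of disjoint connected open neighborhoods of the former in $X_i$, each so small that it meets only adjacent components of $O$. Then $X_i=O\cup O'$, and $G_i$ is the intersection graph of the components of $O$ and $O'$. It is connected because $X_i$ is. Since $H_1(X_i;\Q)=0$, the Mayer--Vietoris map
\[
H_0(O\cap O';\Q)\longrightarrow H_0(O;\Q)\oplus H_0(O';\Q)
\]
is injective. A cycle in $G_i$ would give a nonzero element of its kernel. This proves the claim.

Delete every edge whose label consists of two free neurons, keeping all vertices. This does not change the trees just found.

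Place the vertices of $G$, and one more point $c_i$ for each free neuron $i$, in general position in $\R^3$. Join $c_i$ by segments to the vertices of $G_i$. Thicken this star to a ball $Y_i$, consisting of a small cube around $c_i$ and thin spikes whose tips are these vertices. If the cubes and spikes are thin enough, then:
\begin{itemize}
\item $Y_i$ contains no other vertex of $G$;
\item different balls $Y_i$ meet only in common tips;
\item the complement of $\bigcup_iY_i$ is connected, and every vertex can be reached from it by a segment.
\end{itemize}

Draw the edges of $G$ one at a time as polygonal arcs that meet each other, and the vertices, only at their ends. If the label of an edge contains a free neuron $i$, then both ends are tips of $Y_i$, and we draw the edge through the interior of $Y_i$. Otherwise we draw it through the complement of $\bigcup_iY_i$. This is possible because finitely many polygonal arcs and points do not disconnect a connected open subset of $\R^3$.

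Give a free neuron $i$ the field $Y_i$, and any other neuron $i$ the tree $G_i$. Each vertex, and each interior point of an edge, has its label as codeword. The remaining points of $Y_i$ have codeword $\{i\}$. So the code is $\cC$. All fields are collapsible, and Lemma~\ref{lem:thick} applies.
\end{proof}

\begin{proposition}\label{prop:six}
Let $F:\N\to\N$ be computable. For all sufficiently large $n$, there is a $6$-sparse ball code on $n$ neurons all of whose acyclic realizations have dimension greater than $F(n)$.
\end{proposition}
\begin{proof}
We may assume that $F$ is nondecreasing. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich}, every computably enumerable subset of $\N^2$ is a projection of the set of solutions in natural numbers of a polynomial equation. So there is a Diophantine system with two distinguished unknowns $z,z'$ whose solutions project onto the set of pairs $(j,F(j^2))$, $j\in\N$.

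For $j\geq1$, add $O(j)$ unknowns and conditions that force $z=j$. The resulting system is solvable, and all its solutions have height at least $F(j^2)$. By Theorem~\ref{thm:real}, there is a $6$-sparse ball code on $O(j)$ neurons whose acyclic realizations have dimension at least $F(j^2)+2$.

Take $j=\lceil\sqrt n\rceil$. For large $n$ this code has at most $n$ neurons. Add neurons that fire only alone until there are exactly $n$. They can be realized by disjoint balls, and deleting their fields from any realization gives a realization of the original code.
\end{proof}

Two examples illustrate the construction.

\begin{example}[A code whose holes cannot be removed]
Consider the system $u=x$, $x=v+w$, $v=tu$, $w=1$. Definition~\ref{def:code} gives the following code on nine neurons:
\[
\{\emptyset,\,12,\,23,\,34,\,46,\,47,\,1234,\,1346,\,3456,\,3478,\,3479,\,123456\}.
\]
Here $1,2$ and $3,4$ are the sides of the two sum equations, $5,6$ belong to the shift, and $7,8,9$ belong to the unit. The incidence graph has a $6$-cycle, but Lemma~\ref{lem:sides} holds by inspection. So Propositions~\ref{prop:lower} and~\ref{prop:upper} apply.

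The system says that $u=1+tu$, which forces $u=1+t+t^2+\cdots$. Hence the code is realizable by $k$-connected polyhedra for every $k$, but has no acyclic realization. For polyhedral fields one can confirm this by parity. All codewords have even size, so the Euler characteristics of the nine fields have an even sum and cannot all equal~$1$.
\end{example}

\begin{example}[Ball codes of doubly exponential dimension]
Take the conditions $z_0=1$ and $(z_0+z_0,z_0z_0)=(z_1,z_1')$, together with
\[
(z_j+z_j,\;z_jz_j)=(z'_{j+1},z_{j+1})\qquad\text{for }1\le j\le r.
\]
The unique solution has height $z_{r+1}=2^{2^r}$. Theorem~\ref{thm:real} gives a $6$-sparse ball code $\cC$ on $O(r)$ neurons with
\[
2^{2^r}+2\le d^\ast(\cC)\le 2^{2^r+1}+6 .
\]
The same code is realizable by connected fields in $\R^3$, and by simply connected fields in $\R^5$.
\end{example}

\end{document}
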